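# The Value of Additional Stages for Probability Objectives with Independent Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $T$ stochastically independent recourse problems that are run one after another and share only a threshold for their total cost. If expected cost is minimized, nothing is lost by fixing all first-stage decisions at the outset. We determine how much can be lost if the probability of exceeding the threshold is minimized. Let $z$ be the optimal value of the two-stage model, where these decisions are fixed at the outset. Over all such problems, the infimum of the multistage optimal value is $z^T/(1+(T-1)(1-z))$ up to an absolute constant factor. It is asymptotic to $z^T/T$ as $z\to0$, uniformly in $T$. If the multistage model meets the threshold with a fixed positive probability, the two-stage model meets it with probability of order at least $1/T$, and this order is best possible. For linear recourse, compact convex feasible sets and log-concave distributions, we obtain a bound that is independent of $T$.

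**Key Words.** Stochastic programming, probability objective, value of the multistage solution, adaptivity gap.

**AMS subject classifications.** 90C15, 90C11, 90C39.

## 1 Introduction

A stochastic program with probability objective seeks decisions under which the total cost is least likely to exceed a given threshold. The criterion is due to Bereanu [1]. Schultz [15] analyzes it for two-stage programs with mixed-integer recourse (see also [14, 16]) and ends by formulating a multistage version. The multistage model is far larger, so it is natural to ask what its additional stages are worth.

Part of the answer has nothing to do with the objective, since observations may predict future data or change what is feasible later. We isolate the part that is caused by the probability objective. To this end we consider $T\ge2$ recourse problems, called periods, with independent data and with no constraints linking their variables. In the two-stage model, the first-stage decisions of all periods are taken at the outset. In the multistage model, each is taken when its period begins. Under the expectation criterion the two models have the same value. Under the probability criterion they differ, because a planner who knows the cost incurred so far can take more risk after bad outcomes and less after good ones.

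Let $z_{TS}$ and $z_{MS}$ be the optimal excess probabilities, and let $p_{TS}=1-z_{TS}$ and $p_{MS}=1-z_{MS}$. For $0<z<1$, let $R_T(z)$ be the infimum of $z_{MS}$ over all problems of this kind with $z_{TS}=z$. We prove

$$\frac1{136}\cdot\frac{z^T}{1+(T-1)(1-z)}\;\le\;R_T(z)\;\le\;\frac{z^T}{1+(T-1)(1-z)}.$$

We also prove that $R_T(z)\ge z^T/(eT)$, and that $R_T(z)\sim z^T/T$ as $z\to0$, uniformly in $T$. Here $z^T$ is the probability that $T$ independent attempts at the two-stage problem all fail. The multistage model can improve on this, but only by a factor of order $T$. For the probabilities of meeting the threshold we show

$$p_{TS}\;\ge\;\min\{p_{MS}^3/320,\;p_{MS}^2/(14T)\},$$

and the order $1/T$ is attained for each fixed level of $p_{MS}$ in $(0,1)$. The lower bounds need no convexity, moment or boundedness assumptions, and integer variables are allowed. The upper bound already comes from newsvendor problems.

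For expectation-based models, the value of additional stages has been bounded in specific applications, see [11]. For threshold criteria, it is well known that optimal policies depend on the accumulated cost [20], and their complexity is studied in [8]. In routing, the two models correspond to the most reliable path [7] and the most reliable policy [6]. Adaptivity gaps are known for expected rewards in knapsack and probing problems [3, 4]. A threshold problem for the minimum of probed values has no gap at all [19]. We are not aware of a published worst-case comparison for the excess probability of a sum. The customary tool is to split the threshold among the periods and apply Boole's inequality (cf. [12]). It yields only $z_{MS}\ge(z_{TS}/T)^T$, see Remark 4.4.

Section 2 introduces the models. Section 3 reduces them to finite ones and gives the example behind the upper bound. Section 4 contains two constructions of two-stage decisions, which prove the lower bounds. Section 5 treats linear recourse with log-concave distributions, where linking constraints can be admitted.

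## 2 Modeling

In period $t=1,\dots,T$, a decision $x_t$ is chosen from a nonempty Borel set $X_t\subseteq\mathbb R^{m_t}$. Then a random vector $h_t$ is observed, and recourse is taken. The cost of the period is

$$f_t(x_t,h_t)=c_t^\top x_t+\Phi_t(h_t-A_tx_t),$$

where

$$\Phi_t(s)=\min\{q_t^\top y+q_t'^\top y' : W_ty+W_t'y'=s,\ y,y'\ge0,\ y\text{ integer}\}.$$

As in [15], we assume rational recourse matrices, complete recourse and dual feasibility. Then $\Phi_t$ is real-valued and lower semicontinuous [15, Proposition 2.1]. The vectors $h_1,\dots,h_T$ are independent.

Given a threshold $\varphi_o$, the two-stage model is

$$z_{TS}=\inf\Big\{\mathbb P\Big(\sum_{t=1}^Tf_t(x_t,h_t)>\varphi_o\Big) : x_t\in X_t,\ t=1,\dots,T\Big\}.\tag{1}$$

This is model (4) of [15] with block-diagonal matrices. The multistage value $z_{MS}$ is the same infimum taken over *policies*, in which $x_t$ is a Borel function of $h_1,\dots,h_{t-1}$. We speak of *failure* if the total cost exceeds $\varphi_o$, and of *success* otherwise.

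If costs are integrable, the expected cost of any policy is at least $\sum_t\inf_{x\in X_t}\mathbb Ef_t(x,h_t)$. Hence the expectation-based versions of the two models have equal values.

Without independence no comparison is possible. For instance, let $h_1=h_2$ be uniform on $[0,1]$, let $X_2=[0,1]$, $f_1=0$, $f_2=|x_2-h_2|$ and $\varphi_o=0$. Then $z_{TS}=1$ and $z_{MS}=0$.

Our lower bounds use only that the $f_t$ are real-valued Borel functions. In particular, a period may stand for a whole block of time with arbitrary internal dependence and constraints. Then $T$ counts the occasions on which decisions are taken.

## 3 Structure

A *finite model* consists of finite nonempty families $\mathcal C_1,\dots,\mathcal C_T$ of real random variables, each taking finitely many values. Different families are independent. A *selection* is a tuple $(C_1,\dots,C_T)$ with $C_t\in\mathcal C_t$. It fails if $\sum_tC_t>\varphi_o$. Define

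$$F_{T+1}(b)=\mathbf 1_{\{b<0\}},\qquad F_t(b)=\min_{C\in\mathcal C_t}\mathbb EF_{t+1}(b-C).\tag{2}$$

Thus $F_t(b)$ is the least failure probability from period $t$ on, given the remaining budget $b$. Each $F_t$ is a nonincreasing, right-continuous step function with finitely many steps, running from $1$ to $0$.

**Lemma 3.1** *For every problem of Section 2 and every $\varepsilon>0$, there is a finite model in which each selection fails with probability at least $z_{TS}$, and $F_1(\varphi_o)\le z_{MS}+3T\varepsilon$.*

**Proof:** Put $H_{T+1}=F_{T+1}$ and $H_t(b)=\inf_{x\in X_t}\mathbb EH_{t+1}(b-f_t(x,h_t))$. These functions are nonincreasing with values in $[0,1]$. Conditioning on the past, backward induction gives $H_1(\varphi_o)\le z_{MS}$.

We construct finite sets $B_t$, starting with $B_1=\{\varphi_o\}$. For $b\in B_t$, choose $x^b\in X_t$ such that $\xi_b=b-f_t(x^b,h_t)$ satisfies $\mathbb EH_{t+1}(\xi_b)\le H_t(b)+\varepsilon$. If $t=T$, put $B_{T+1}=\{0\}$. Otherwise, partition $\mathbb R$ into finitely many intervals $I$, on each of which $H_{t+1}$ varies by at most $\varepsilon$. Choose points $\beta_I\in I$ so far to the left that

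$$\sum_I\mathbb P(\xi_b\in I,\ \xi_b<\beta_I)\le\varepsilon\quad\text{for all }b\in B_t,$$

and let $B_{t+1}$ consist of these points.

Round $\xi_b$ down to an element $\xi_b'$ of $B_{t+1}\cup\{-\infty\}$. With $H_{t+1}(-\infty):=1$, we have $\mathbb EH_{t+1}(\xi'_b)\le H_t(b)+3\varepsilon$. Let $\mathcal C_t=\{b-\xi_b':b\in B_t\}$. Since $b-\xi'_b\ge f_t(x^b,h_t)$, every selection fails with probability at least $z_{TS}$. This remains true when the value $+\infty$ is replaced by a real number so large that its occurrence forces failure. Backward induction now gives $F_t(b)\le H_t(b)+3(T+1-t)\varepsilon$ for $b\in B_t$. $\square$

The next example combines the gambler's device of staking the current deficit (cf. [5]) with a variant of the equal-revenue distribution of pricing theory (cf. [9]).

**Proposition 3.2** *Let $T\ge2$, $0<z<1$ and $p=1-z$. Then*

$$R_T(z)\le\int_p^1(1-p/v)^{T-1}\,dv\le\frac{z^T}{1+(T-1)p}.$$

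*The first inequality is obtained with scalar decisions, simple linear recourse and discrete distributions.*

**Proof:** Take $0=v_0<v_1=p<v_2<\dots<v_J=1$, and put $q=2T$, $a=q^{T+2}$ and $\varphi_o=0$. Period 1 has no decision. Its cost is $h_1$, which equals $a^j$ with probability $v_j-v_{j-1}$, $j=1,\dots,J$. For $t\ge2$, let

$$X_t=[0,q^Ta^J],\qquad f_t(x_t,h_t)=-x_t+q(x_t-h_t)^+,$$

where $h_t$ takes the values $q^Ta^j$, $j=1,\dots,J$, with $\mathbb P(h_t\ge q^Ta^j)=p/v_j$.

Fix $x_2,\dots,x_T$, and let $x_\tau$ be the largest of them. The total cost is at least $h_1+q(x_\tau-h_\tau)^+-Tx_\tau$. Hence success requires $h_1\le Tx_\tau$ and $h_\tau\ge x_\tau/2$. If $Tx_\tau<a$, success is impossible. Otherwise, let $k\le J$ be maximal with $a^k\le Tx_\tau$. Then success requires $h_1\le a^k$ and $h_\tau\ge a^k/q>q^Ta^{k-1}$, that is, $h_\tau\ge q^Ta^k$. The probability of this is $v_k\cdot p/v_k=p$. The choice $x_2=a$, $x_t=0$ for $t>2$ attains this value, so $z_{TS}=z$.

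Now let $d_t$ be the cost accumulated up to period $t$, and use the policy $x_t=d_{t-1}$. Then $d_t=q(d_{t-1}-h_t)^+\in[0,qd_{t-1}]$. If $h_1=a^j$, all $d_t$ are at most $q^Ta^j$. So the policy is feasible, and it fails only if $h_t<q^Ta^j$ for all $t\ge2$. Therefore

$$z_{MS}\le\sum_{j=1}^J(v_j-v_{j-1})(1-p/v_j)^{T-1}.$$

Refining the partition of $[p,1]$ gives the first inequality.

The substitution $w=1-p/v$ turns the integral into $p\int_0^zw^{T-1}(1-w)^{-2}dw$. For $0\le w\le z$,

$$\frac{d}{dw}\frac{w^T}{1-w}=\big(1+(T-1)(1-w)\big)\frac{w^{T-1}}{(1-w)^2}\ge\big(1+(T-1)p\big)\frac{w^{T-1}}{(1-w)^2}.$$

Integration gives the second inequality. $\square$

## 4 Constructions

Throughout this section we fix a finite model with $T\ge2$, and a number $z\in(0,1)$ such that every selection fails with probability at least $z$. We write

$$p=1-z,\qquad z_*=F_1(\varphi_o),\qquad p_*=1-z_*.$$

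### 4.1 Knapsack Selection

A selection can be obtained by guessing the remaining budgets and taking the decisions that are optimal for these guesses. We choose the guesses by solving a knapsack problem. Its optimality will ensure that errors in the guesses compensate each other.

**Algorithm 4.1**

**Step 1** *(Scaling): Given $u\in(0,1)$, compute the functions (2) and put $G_t=F_t/u^{T+1-t}$.*

**Step 2** *(Budgets): Put $b_1=\varphi_o$, and let $(b_2,\dots,b_T)$ solve*

$$\min\Big\{\sum_{t=2}^Tb_t:\ \sum_{t=2}^TG_t(b_t)<1\Big\}.\tag{3}$$

**Step 3** *(Selection): For each $t$, choose $C_t\in\mathcal C_t$ attaining the minimum in (2) at $b=b_t$.*

The feasible set of (3) is a nonempty finite union of closed orthants $\{b\ge\beta\}$, so the minimum is attained. We use the same $C_1$ for all $u$.

**Lemma 4.2** *The random variables $Y_t=G_{t+1}(b_t-C_t)$ are independent and nonnegative, with*

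$$\mathbb EY_1=z_*/u^{T-1},\qquad \sum_{t=2}^T\mathbb EY_t<u.$$

*The selection of Algorithm 4.1 succeeds whenever $\sum_{t=1}^TY_t<1$.*

**Proof:** By (2), $\mathbb EY_t=uG_t(b_t)$, which gives the statements on the means. Suppose that $\sum_tY_t<1$. Then $Y_T=0$, so $C_T\le b_T$. Moreover, $(b_1-C_1,\dots,b_{T-1}-C_{T-1})$ is feasible in (3). Hence

$$\sum_{t=1}^{T-1}(b_t-C_t)\ge\sum_{t=2}^Tb_t.$$

This says that $\varphi_o-\sum_{t<T}C_t\ge b_T\ge C_T$. $\square$

**Proposition 4.3** *We have*

$$z_*\ge\frac{z^T}{eT}\qquad\text{and}\qquad z_*\ge\big(1-4z\ln(e/z)\big)\frac{z^T}T.$$

**Proof:** Lemma 4.2 and Markov's inequality give

$$z\le u+z_*/u^{T-1}.\tag{4}$$

With $u=(1-1/T)z$ we obtain $z_*\ge(1-1/T)^{T-1}z^T/T\ge z^T/(eT)$.

For the second bound, put $n=T-1$ and $\Gamma=F_2(\varphi_o-C_1)$. Then $\mathbb E\Gamma=z_*$ and $Y_1=\Gamma/u^n$. Define $\chi(y)=zy/(1-y)$ for $0\le y<1/(1+z)$, and $\chi(y)=1$ for larger $y$.

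Let $u\le z$. Given $Y_1=y<1$, Markov's inequality bounds the probability of $\sum_tY_t\ge1$ by $u/(1-y)\le u+zy/(1-y)$. So this conditional probability is at most $u+\chi(y)$ for every $y\ge0$. Writing $r=u^n$, we get

$$z-r^{1/n}\le\mathbb E\chi(\Gamma/r),\qquad0<r\le z^n.$$

We integrate over $r\in[z^{n+1},z^n]$ and put $\omega=2z\ln(e/z)$. Since $1-s^{1/n}\le n^{-1}\ln(1/s)$ and $1/n\le2/T$, the left-hand side gives

$$z^T\int_z^1(1-s^{1/n})\,ds\ge z^T\Big(\frac1T-\frac1n\int_0^z\ln\frac1s\,ds\Big)\ge(1-\omega)\frac{z^T}T.$$

For the right-hand side, let $\gamma>0$. Then

$$\int_{z^{n+1}}^{z^n}\chi(\gamma/r)\,dr=\gamma\int_I\chi(y)y^{-2}\,dy,\qquad I=[\gamma/z^n,\gamma/z^{n+1}].$$

The part $y\ge1/(1+z)$ contributes at most $1+z$ to the last integral. On the remaining part, $\chi(y)y^{-2}=z/y+z/(1-y)$, which contributes at most $z\ln(1/z)+z\ln((1+z)/z)$. The sum of these contributions is at most $1+\omega$. As $\chi(0)=0$, we conclude that $(1-\omega)z^T/T\le(1+\omega)z_*$. Finally, $(1-\omega)/(1+\omega)\ge1-2\omega$. $\square$

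**Remark 4.4** *(comparison with threshold splitting)* Let $\beta_t$ be the least number such that $\mathbb P(C>\beta_t)<z/T$ for some $C\in\mathcal C_t$. Boole's inequality forces $\sum_t\beta_t>\varphi_o$. Every $C\in\mathcal C_t$ satisfies $\mathbb P(C\ge\beta_t)\ge z/T$. Hence $z_*\ge(z/T)^T$, or $z\le Tz_*^{1/T}$. Taking $u=z/2$ in (4) gives $z\le2z_*^{1/T}$ for every horizon.

### 4.2 Exponential Selection

Proposition 4.3 has the right order as long as $p$ stays away from zero. It says nothing about $p$ once $z_*\ge1/(eT)$. For small $p$ we use exponential weights, as in Bernstein approximations [12], after removing the most favorable outcomes of each cost.

Fix $\eta\in(0,1)$. Represent each cost as $C=g(U)$, where $g$ is its quantile function and $U$ is uniform on $(0,1)$, independently across periods. The *censored* cost is $\tilde C=g(\eta+(1-\eta)U)$. The law of $C$ is a mixture: with weight $1-\eta$ it is the law of $\tilde C$, and with weight $\eta$ it is a law on $(-\infty,\min\tilde C]$. Also $C\le\tilde C$. Minima and maxima of random variables refer to their supports.

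Let $\tilde F_t$ be the functions (2) of the censored model, and put $\tilde z=\tilde F_1(\varphi_o)$. Backward induction gives $F_t\ge(1-\eta)^{T+1-t}\tilde F_t$, so

$$z_*\ge(1-\eta)^T\tilde z.\tag{5}$$

Suppose that $\tilde z<1$, and fix $\theta\ge1/(1-\tilde z)$. For $\lambda\ge0$, put

$$\psi_t(\lambda)=\max_{C\in\mathcal C_t}\mathbb Ee^{-\lambda\tilde C}.$$

We call a maximizing censored cost *$\lambda$-optimal*, and likewise a selection of such costs. Another backward induction gives $1-\tilde F_t(b)\le e^{\lambda b}\prod_{r\ge t}\psi_r(\lambda)$. In particular,

$$e^{\lambda\varphi_o}\prod_t\psi_t(\lambda)\ge1/\theta.\tag{6}$$

For a $\lambda$-optimal selection, define

$$L_t=\frac{e^{-\lambda\tilde C_t}}{\psi_t(\lambda)},\quad K_t=\max L_t,\quad L=\prod_tL_t,\quad L_{-t}=\prod_{r\ne t}L_r,\quad\Delta=\mathbb E(L-\theta)^+.$$

The $L_t$ are independent with mean one. By Jensen's inequality, every partial product $M$ of them satisfies

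$$\mathbb E(M-\theta)^+\le\Delta.\tag{7}$$

By (6), $L>\theta$ implies $\sum_r\tilde C_r\le\varphi_o$. Likewise, $K_tL_{-t}>\theta$ implies $\min\tilde C_t+\sum_{r\ne t}\tilde C_r\le\varphi_o$. Use the mixture representation in period $t$, and $C_r\le\tilde C_r$ in the other periods. Since no selection succeeds with probability above $p$, we get, for every $t$,

$$p\;\ge\;\eta\,\mathbb P(K_tL_{-t}>\theta)+(1-\eta)\,\mathbb P(L>\theta)\;\ge\;\mathbb P(L>\theta).\tag{8}$$

The next lemma adapts the stopping argument of Hoffmann-Jørgensen [10] to products.

**Lemma 4.5** *If $K_t\le K$ for all $t$, then*

$$\Delta(3/4-\Delta)\le\theta\big(\theta K(1+4\Delta)-1\big)\,\mathbb P(L>\theta).$$

**Proof:** We may assume $\Delta>0$. Put $\alpha=\theta(1+4\Delta)$ and $M_k=L_1\cdots L_k$. Let $\tau$ be the first $k$ with $M_k>\alpha$, or $\infty$ if there is none. Since the $M_k$ form a martingale,

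$$\mathbb E[M_\tau;\tau\le T]\le\frac\alpha{\alpha-\theta}\mathbb E[M_\tau-\theta;\tau\le T]=\frac\alpha{\alpha-\theta}\mathbb E[L-\theta;\tau\le T]\le\frac14+\Delta.$$

On $\{\tau=k\}$ we have $M_k\le\alpha K$, and hence

$$(L-\alpha K\theta)^+\le M_k(L_{k+1}\cdots L_T-\theta)^+.$$

On $\{\tau=\infty\}$ the left-hand side vanishes. Independence and (7) yield $\mathbb E(L-\alpha K\theta)^+\le(1/4+\Delta)\Delta$. The claim follows by taking expectations in

$$(L-\theta)^+\le(\alpha K\theta-\theta)\mathbf 1_{\{L>\theta\}}+(L-\alpha K\theta)^+.\qquad\square$$

We now increase $\lambda$ until some period first offers a large gain. Ties are resolved one period at a time, in the spirit of the Shapley–Folkman lemma [18].

**Lemma 4.6** *Let $K>1$ and $20\theta^2Kp\le1$. Then there is a $\lambda^*>0$ such that*

*(i) some $\lambda^*$-optimal selection has $\Delta\le1/5$ and $K_t\le K$ for all $t$,*

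*(ii) in some period $t^*$, some $\lambda^*$-optimal cost has $K_{t^*}\ge K$.*

**Proof:** The set of $\lambda$ at which some $\lambda$-optimal cost has $K_t\ge K$ is closed and does not contain $0$. Let $\lambda^*$ be its minimum, or $\infty$ if it is empty.

Let $\lambda<\lambda^*$. If a $\lambda$-optimal selection has $\Delta\le1/4$, then Lemma 4.5 and (8) give $\Delta/2\le2\theta^2Kp$, so $\Delta\le1/5$. Thus every $\lambda$-optimal selection is either *small* ($\Delta\le1/5$) or *large* ($\Delta>1/4$).

In a small selection, exchange the cost of period $t$ for another $\lambda$-optimal one, and mark the new quantities by primes. Since $L_t'\le K$, we have $(L'-K\theta)^+\le L_t'(L_{-t}-\theta)^+$. By (7) and (8),

$$\Delta'\le K\theta\,\mathbb P(L'>\theta)+\mathbb E(L'-K\theta)^+\le K\theta p+\Delta\le\frac1{20}+\frac15=\frac14.$$

So the new selection is small too. Consequently, at each $\lambda<\lambda^*$ all optimal selections are of the same kind.

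There are finitely many selections, and $\Delta$ is continuous in $\lambda$ for each of them. Hence the parameters of the two kinds form disjoint, relatively closed sets covering $[0,\lambda^*)$. At $\lambda=0$ we have $\Delta=0$. By connectedness, all optimal selections for $\lambda<\lambda^*$ are small.

Choose a selection that is optimal along a sequence $\lambda_n\uparrow\lambda^*$. If $\lambda^*<\infty$, it satisfies (i) by continuity, and (ii) holds by the definition of $\lambda^*$.

Suppose that $\lambda^*=\infty$, and let $S$ be the total censored cost of this selection. By (6), $\mathbb Ee^{\lambda_n(\varphi_o-S)}\ge1/\theta$ for all $n$, so $\min S\le\varphi_o$. Therefore $\pi:=\mathbb P(S=\min S)\le p$. Along the sequence, $L$ tends to $\mathbf 1_{\{S=\min S\}}/\pi$. So $\Delta$ tends to $1-\theta\pi\ge19/20$, a contradiction. $\square$

**Proposition 4.7** *We have $p\ge\min\{p_*^3/320,\ p_*^2/(14T)\}$.*

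**Proof:** Assume $p_*>0$ and take $\eta=p_*/(2T)$. By (5),

$$\tilde z\le\frac{1-p_*}{1-p_*/2}\le1-p_*/2.$$

So we may take $\theta=2/p_*$ and $K=2\theta$. If $p\le p_*^3/320$, Lemma 4.6 applies. By (7), its selection (i) satisfies

$$\frac45\le\mathbb E\min\{L_{-t^*},\theta\}\le\frac12+\theta\,\mathbb P(L_{-t^*}>1/2).$$

Insert the cost from (ii) in period $t^*$. This leaves $L_{-t^*}$ unchanged, and (8) gives

$$p\ge\eta\,\mathbb P(L_{-t^*}>1/2)\ge\frac{3\eta}{10\theta}=\frac{3p_*^2}{40T}\ge\frac{p_*^2}{14T}.\qquad\square$$

The sharp order in $z$ requires a finer use of (8).

**Lemma 4.8** *If $p<\eta\le1/50$, then $\tilde z\ge(1-p/\eta)/11$.*

**Proof:** We may assume $\tilde z\le1/11$. Take $\theta=1/(1-\tilde z)$ and write $\theta=1+\varepsilon$, so that $\varepsilon\le0.1$. Lemma 4.6 applies with $K=2$. Consider its selection (i). By (7), for every $t$,

$$\mathbb E(1-L_{-t})^+=\mathbb E(L_{-t}-1)^+\le\varepsilon+\Delta.\tag{9}$$

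We claim that $\Delta\le\varepsilon$. Suppose not. Let $t$ maximize $K_t$, and write $K_t=1+\rho$ with $0\le\rho\le1$. Then

$$\theta(1+\rho)(1+4\Delta)-1=\rho+(1+\rho)(\varepsilon+4\theta\Delta)\le\rho+11\Delta.$$

Since $\Delta\le1/5$ and $\theta\le1.1$, Lemma 4.5 with the bound $1+\rho$ gives

$$\mathbb P(L>\theta)\ge\frac{\Delta}{2(\rho+11\Delta)}.$$

The left-hand side is at most $p\le1/50$. Hence $\rho\ge14\Delta$, and in turn $\mathbb P(L>\theta)\ge\Delta/(4\rho)$. On the other hand, (9) and Markov's inequality give

$$\mathbb P(K_tL_{-t}\le\theta)=\mathbb P\Big(1-L_{-t}\ge\frac{\rho-\varepsilon}{1+\rho}\Big)\le\frac{4\Delta}{\rho-\varepsilon}\le\frac{5\Delta}\rho.$$

Now (8) yields

$$p\ge\eta+\frac\Delta\rho\Big(\frac{1-\eta}4-5\eta\Big)>\eta,$$

a contradiction. This proves the claim.

By (9), it follows that $\mathbb P(L_{-t^*}\le0.55)\le2\varepsilon/0.45\le5\varepsilon$. Insert the cost from (ii) in period $t^*$. Since $K_{t^*}\ge2$ and $\theta\le1.1$, inequality (8) gives $p\ge\eta(1-5\varepsilon)$. Thus $\tilde z=\varepsilon/\theta\ge(1-p/\eta)/5.5$. $\square$

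**Proposition 4.9** *We have $z_*\ge z^T/(136D)$, where $D=1+(T-1)p$.*

**Proof:** If $D\ge T/50$, Proposition 4.3 gives $z_*\ge z^T/(50eD)$, and $50e<136$.

Otherwise $T>50$. Take $\eta=D/T=p+z/T<1/50$. Then $1-\eta=(1-1/T)z$, $1-p/\eta=z/D$ and $z>0.98$. By (5) and Lemma 4.8,

$$z_*\ge(1-1/T)^Tz^T\frac z{11D}\ge\frac{z^T}{34D}.\qquad\square$$

Lemma 3.1 transfers Propositions 4.3, 4.7 and 4.9 to the problems of Section 2. (If $z_{TS}=1$, apply Proposition 4.7 with every $z<1$.) Together with Proposition 3.2, this proves our main result.

**Conclusion 4.10** *Consider the problems of Section 2, with $T\ge2$ independent periods and no linking constraints. For all $0<z<1$,*

$$\frac1{136}\;\le\;\frac{1+(T-1)(1-z)}{z^T}\,R_T(z)\;\le\;1$$

*and*

$$\max\Big\{\frac1e,\ 1-4z\ln\frac ez\Big\}\;\le\;\frac{T}{z^T}\,R_T(z)\;\le\;\frac1{1-z}.$$

*Moreover, every such problem satisfies $p_{TS}\ge\min\{p_{MS}^3/320,\ p_{MS}^2/(14T)\}$.*

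The order $1/T$ in the last statement is exact. Fix $\alpha\in(0,1)$ and $\gamma>\ln(1/(1-\alpha))$. For $T>\gamma$ we have $R_T(1-\gamma/T)\le e^{-\gamma}<1-\alpha$. So there are problems with $p_{MS}\ge\alpha$ and $p_{TS}=\gamma/T$.

## 5 Log-Concave Extension

The example of Proposition 3.2 relies on costs of very different magnitudes. We now show that convexity and log-concavity together prevent a small success probability from being turned into a large one, however long the horizon.

Here the decisions may be linked. We replace the conditions $x_t\in X_t$ by $(x_1,\dots,x_T)\in X$, which policies must satisfy almost surely. The vectors $h_t$ are still independent.

We use two standard facts [2, 13]. Products of log-concave probability measures are log-concave. If $h$ has a log-concave distribution and $g(w,h)$ is jointly convex, then $w\mapsto\mathbb P(g(w,h)\le0)$ is log-concave.

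**Proposition 5.1** *Assume that there are no integer variables, that $X$ is nonempty, compact and convex, and that each $h_t$ has a log-concave distribution. If $p_{TS}\le1/e$, then*

$$p_{MS}\le e\,p_{TS}\ln(1/p_{TS}),$$

*where the right-hand side is read as $0$ for $p_{TS}=0$.*

**Proof:** The function $f(x,h)=\sum_tf_t(x_t,h_t)-\varphi_o$ is continuous and jointly convex. Hence

$$N(y)=\max_{x\in X}\mathbb P(f(x,h)\le y)$$

is log-concave and upper semicontinuous. It satisfies $N(0)=p_{TS}$, and $N(y)\to1$ as $y\to\infty$.

Let $p_{TS}<\pi<1$. The closed concave function $\ln N$ is the infimum of its affine majorants. So there is a $\kappa$ with $N(y)\le\pi e^{\kappa y}$ for all $y$, and necessarily $\kappa>0$.

Let $0<s<1$ and $\lambda=s\kappa$, and put $\psi_t(x_t)=\mathbb Ee^{-\lambda f_t(x_t,h_t)}$. For each fixed $x\in X$,

$$e^{\lambda\varphi_o}\prod_t\psi_t(x_t)=\mathbb Ee^{-\lambda f(x,h)}\le\int_{\mathbb R}\lambda e^{-\lambda y}\min\{1,\pi e^{\kappa y}\}\,dy=\frac{\pi^s}{1-s}.$$

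Under any policy, the product $\prod_te^{-\lambda f_t(x_t,h_t)}/\psi_t(x_t)$ has mean one. On the event of success it is at least $(1-s)/\pi^s$. Markov's inequality gives $p_{MS}\le\pi^s/(1-s)$.

Let $\pi\downarrow p_{TS}$. For $0<p_{TS}<1/e$, take $s=1-1/\ln(1/p_{TS})$. The two boundary cases are immediate. $\square$

The last minimization over $s$ is the one used to calibrate $p$-values in [17].

**Remark 5.2** *(sharpness)* Up to the factor $e$, the bound is attained with two periods. Let $0<p<1$ and $\varphi_o=0$. Let the first period cost $h_1$, where $\mathbb P(h_1\le y)=\min\{1,pe^y\}$. Let

$$f_2=-x_2+q(x_2-h_2)^+,\qquad 0\le x_2\le\ln(1/p),$$

with $h_2$ standard exponential and $q>1$. A fixed $x_2$ succeeds with probability at most $pe^{x_2}\mathbb Ee^{-q(x_2-h_2)^+}\le pq/(q-1)$, and $x_2=0$ succeeds with probability $p$. Hence $p_{TS}\to p$ as $q\to\infty$. The policy $x_2=h_1^+$ succeeds with probability at least $\mathbb Ee^{-h_1^+}=p(1+\ln(1/p))$.

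**Remark 5.3** *(integer recourse)* Proposition 3.2 shows that log-concavity cannot be dropped from Proposition 5.1. Integer recourse variables cannot be admitted either. Write the demand in Proposition 3.2 as $\bar h-\sum_j\delta_j\mathbf 1_{\{U>r_j\}}$, with $U$ uniform on $(0,1)$, $r_j\in(0,1)$ and positive integers $\delta_j$. Its recourse cost equals

$$\min\Big\{qy':\ y_j\ge U-r_j,\ \ y'\ge x_t-\bar h+\sum_j\delta_jy_j,\ \ y_j\in\mathbb Z_+,\ \ y'\ge0\Big\}.$$

The cost of the first period is represented similarly. All right-hand sides are now uniform on line segments, hence log-concave, while $z_{TS}$ and $z_{MS}$ are unchanged.

Two matters remain outside our results. We have not determined $R_T(z)$ exactly. Also, linking constraints are covered only under the assumptions of Proposition 5.1, since both constructions of Section 4 combine decisions from different periods freely.
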